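\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ct}{ct}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Psym}{\Pi_{\mathrm{sym}}}
\newcommand{\rn}{\rho^{\otimes n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

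\begin{document}

\title{Applying a Nonlinear Function to a Mixed State\\ is as Hard as Constant-Precision Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which states a unitarily covariant channel can prepare, as a single output, from $n$ copies of a $d$-dimensional state $\rho$. For every $\rho$, we show that $o(\|\rho\|^{-2})$ copies yield only a depolarized copy of $\rho$, up to vanishing error. Hence, for every fixed continuous, positive, non-affine $f$, preparing $f(d\rho)/\Tr f(d\rho)$ to small constant error takes $\Theta(d^2)$ copies in the worst case over well-conditioned states. This holds even if the spectrum is known, and no logarithmic factor is lost.

We then determine the whole set of outputs, asymptotically in $n$, under a regularity condition that excludes isolated eigenvalues and eigenvalues much larger than $n^{-1/2}$. It is the convex hull of the normalizations of those operators $\rho|\rho-\omega|^{-2}$ and $(\rho+\kappa)^{-1}$ whose trace is at most $n$. For well-conditioned states with a suitable limiting spectrum, this gives sharp thresholds, with explicit constants, for preparing $\rho^{-1}/\Tr\rho^{-1}$ and $\rho^2/\Tr\rho^2$ with vanishing error when the spectrum is known. The proof writes a Jucys--Murphy element as $\rho$ plus a free creation operator and its adjoint, and shows that its approximate eigenvectors of low excitation number all have Lorentzian marginals.
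\end{abstract}

\section{Introduction}

Many uses of a mixed state require a function to be applied to its spectrum. Squaring a Gibbs state halves its temperature, and inverting a density matrix is a basic step in quantum linear algebra. When the state $\rho$ is available only through copies, one can always learn it and then prepare the desired output. At constant precision this takes $\Theta(d^2)$ copies~\cite{OW16,HHJ17}. It looks wasteful, since the task asks for just one quantum state and no description of any eigenvector. Coherent protocols can indeed do much better on some tasks, such as extracting a well-separated principal eigenvector~\cite{LMR14,LFI24}.

The corresponding question about \emph{estimating} the spectrum was settled recently. Fanizza, O'Donnell and Wadhwa~\cite{FOW26} used the Jucys--Murphy elements to prove that, for every $\gamma>0$, some constant precision requires $\Omega(d^{2-\gamma})$ copies. Estimation is thus almost as hard as tomography. The word ``almost'' cannot be dropped: $o(d^2)$ copies suffice~\cite{PSTW26}, and the complexity at small constant precision is $\Theta(d^2/\log^4 d)$~\cite{Wan26,BST26}. We consider what happens when the output is quantum.

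\begin{center}
\emph{Which functions of an unknown state can be prepared with fewer copies than tomography needs?}
\end{center}

Throughout, distances between states are trace distances, and $\|\cdot\|$ is the operator norm.

\begin{definition}\label{def:task}
A channel $\Lambda$ from $n$ qudits to one is \emph{covariant} if $\Lambda(U^{\otimes n}XU^{\dagger\otimes n})=U\Lambda(X)U^\dagger$ for all unitaries $U$. Let
\[
\cA_n(\rho)=\{\Lambda(\rn):\Lambda\text{ is covariant}\}.
\]
For invertible $\rho$ and $f:(0,\infty)\to(0,\infty)$, put $\rho_f=f(d\rho)/\Tr f(d\rho)$. Let $\err_n(\rho,f)$ be the distance from $\rho_f$ to $\cA_n(\rho)$.
\end{definition}

Averaging a channel over the unitary group does not increase its worst-case error. So $\err_n(\rho,f)$ is the least worst-case error with which \emph{any} channel maps $(U\rho U^\dagger)^{\otimes n}$ to $U\rho_fU^\dagger$ for unknown $U$. The channel may depend on the spectrum. Our first result needs no assumption on $\rho$.

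\begin{theorem}\label{thm:linear}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For every state $\rho$, in any dimension $d$, and every $n\le c_\varepsilon\|\rho\|^{-2}$, each element of $\cA_n(\rho)$ is within $\varepsilon$ of $p\rho+(1-p)I/d$ for some $p\in[0,1]$.
\end{theorem}

\begin{corollary}\label{cor:nonlinear}
Let $f:(0,\infty)\to(0,\infty)$ be continuous and not affine. There are $C,\varepsilon>0$ such that preparing $\rho_f$ to error $\varepsilon$, for all $\rho$ with spectrum in $[1/(Cd),C/d]$, takes $\Theta(d^2)$ copies. The lower bound holds even when the spectrum is given.
\end{corollary}

An affine $f$ needs just one copy, so among these functions nothing has complexity between $1$ and $d^2$. The logarithmic savings available for estimation disappear.

Our main result describes what becomes possible as $n$ passes through the scale $d^2$.

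\begin{definition}\label{def:filters}
The \emph{filters} of $\rho$ are the positive semidefinite operators
\[
\frac{\rho}{|\rho-\omega|^2}\quad(\omega\in\C)\qquad\text{and}\qquad\frac1{\rho+\kappa}\quad(\kappa>0).
\]
We call them \emph{Lorentzian} and \emph{inverse} filters. The pole $\omega$ must not be a nonzero eigenvalue, and a Lorentzian filter is zero on $\ker\rho$. The \emph{cost} of a filter is its trace. Let $\cF_n(\rho)$ be the closed convex hull of the states obtained by normalizing the filters of cost at most $n$.
\end{definition}

\begin{definition}\label{def:regular}
For $B\ge1$, the pair $(\rho,n)$ is \emph{$B$-regular} if $\|\rho\|\le B/\sqrt n$ and every filter of cost at most $2n$ satisfies the relevant one of the following conditions:
\[
|\omega-\alpha|\ge\frac1{B\sqrt n}\ \text{ for all nonzero eigenvalues }\alpha,\qquad
\kappa+\alpha\ge\frac1{B\sqrt n}\ \text{ for all eigenvalues }\alpha.
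\]
\end{definition}

The condition on the poles says that no eigenvalue is isolated. For example, if $n=\Theta(d^2)$, all nonzero eigenvalues are $\Theta(1/d)$, and all eigenspaces have dimension $\Omega(d)$, then $(\rho,n)$ is $O(1)$-regular.

\begin{theorem}\label{thm:main}
For all $B\ge1$ and $\varepsilon>0$ there is $n_0$ such that the following holds in every dimension. If $(\rho,n)$ is $B$-regular and $n\ge n_0$, then every state in $\cA_n(\rho)$ is within $\varepsilon$ of $\cF_n(\rho)$, and every state in $\cF_n(\rho)$ is within $\varepsilon$ of $\cA_n(\rho)$.
\end{theorem}

On regular inputs, this determines the optimal error for every target at once, up to $o(1)$. It also shows that the error for a nonlinear target can tend to zero at a \emph{finite} value of $n/d^2$. We compute that value for inversion and squaring.

\begin{definition}\label{def:admissible}
Let $\nu$ be a probability measure with compact support in $(0,\infty)$ such that $\int(t-x)^{-2}d\nu(t)=\infty$ for every $x\in\supp\nu$. States $\rho_d$ on $\C^d$ form an \emph{admissible sequence} with law $\nu$ if the empirical eigenvalue distribution of $d\rho_d$ converges weakly to $\nu$, and the largest distance from an eigenvalue of $d\rho_d$ to $\supp\nu$ tends to zero.

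A function $f$ has \emph{threshold} $c_*$ if, whenever $n/d^2\to c\in(0,\infty)$, we have $\err_n(\rho_d,f)\to0$ for $c>c_*$ and $\liminf\err_n(\rho_d,f)>0$ for $c<c_*$.
\end{definition}

\begin{theorem}\label{thm:thresholds}
Let $(\rho_d)$ be admissible with law $\nu$.
\begin{enumerate}
\item[(a)] If $\nu$ is not a point mass, then $f(t)=1/t$ has threshold
\[
c_{\mathrm{inv}}=\int\frac{d\nu(t)}t .
\]
That is, the critical number of copies for inversion is $(1+o(1))\Tr\rho_d^{-1}$.
\item[(b)] If $\supp\nu$ is an interval $[t_-,t_+]$ with $t_-<t_+$, then $f(t)=t^2$ has threshold
\[
c_{\mathrm{sq}}=\inf_{0<u<t_-}\int\frac{t}{u(t-u)}\,d\nu(t).
\]
\end{enumerate}
\end{theorem}

As an example, let $\rho_d$ be a marginal of a Haar-random vector in $\C^d\otimes\C^{d'}$, with $d/d'\to\gamma\in(0,1)$. This is the unbalanced version of the warmup ensemble in~\cite{FOW26}. It is almost surely admissible, with the Marchenko--Pastur law~\cite{BS10}. The critical numbers of copies are
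\begin{equation}\label{eq:haar}
\frac{d^2}{1-\gamma}\quad\text{for inversion},\qquad\frac{4d^2}{(1-\gamma)^2}\quad\text{for squaring}.
\end{equation}

\subsection{Technical Overview}

\paragraph{Protocols as postselections.}
A covariant protocol measures a Young diagram $\lambda$, chooses a removable box, and outputs the qudit corresponding to that box. It has one further option when $\lambda$ has fewer than $d$ rows. Choosing a box amounts to postselecting $\rn$ on an event that fixes the value of the Jucys--Murphy element $J=\sum_{t<n}(t\ n)$. The difficulty is that the protocol can choose a very unlikely box for free. A limit law for $J$ says nothing about such boxes.

\paragraph{A creation operator.}
Purify each copy, and call a copy excited if it is orthogonal to its purification. On vectors with few excitations, we show that
\[
J/\sqrt n\approx\sqrt n\rho+\ell+\ell^\dagger,\qquad \ell^\dagger g\ell\approx\Tr(\rho g),
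\]
where $\rho$ and $g$ act on the output qudit and $\ell$ creates an excitation. These are the relations of a free creation operator. In effect, $J/n$ measures the eigenvalue of the output qudit with free semicircular noise of variance $1/n$.

\paragraph{Rigidity.}
The relations give a factorization of $z-J/\sqrt n$. From it we deduce that \emph{every} approximate eigenvector with few excitations has a Lorentzian marginal on the output qudit. We express this as an operator inequality and use moments of order $n^{1/4}$ to show that it fails with probability $\exp(-\Omega(n^{1/4}))$ in $\rn$. Choosing a box amplifies probabilities by at most $n$, so the conclusion holds for all protocols.

\paragraph{The remaining steps.}
The same factorization computes the resolvent of $J$ conditionally on $\lambda$. This yields protocols for the Lorentzian filters. A sum rule then identifies the output of the further option as an inverse filter.

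\subsection{Related Work}

\paragraph{Transforming unknown states:}
The closest work is on purity amplification, where the target is one nondegenerate eigenvector. Li, Fu, Isogawa, Silva and Chuang~\cite{LFI24} used the description of covariant channels by box removal, which we take from them, to find an asymptotically optimal protocol. For a fixed spectrum its infidelity is $n^{-1}\sum_{i>1}\alpha_i/(\alpha_1-\alpha_i)^2$ to leading order. This expression has the form of a Lorentzian filter, although isolated eigenvalues fall outside Theorem~\ref{thm:main}. Multiple outputs and dimension-independent guarantees are treated in~\cite{LTHC26,SSW26}, and conversion rates for mixed qubits in~\cite{KM26}. Density matrix exponentiation~\cite{LMR14} is a general way to act on the spectrum, and it is optimal for worst-case Hamiltonian simulation~\cite{KLL17}.

Transposing a rank-$r$ state takes $\Theta(rd)$ copies at small constant error~\cite{FGSS26}. This is an earlier example of a task with quantum output that costs as much as tomography. We know of no earlier $\Omega(d^2)$ bound for general nonlinear functions, and of no earlier determination of $\cA_n(\rho)$ or of the above thresholds in high dimension.

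\paragraph{Free probability:}
The connection between Jucys--Murphy elements and freeness is due to Biane~\cite{Bia95,Bia98a}. Creation operators are Voiculescu's model for semicircular variables~\cite{VDN92}, and relations of the form $\ell^\dagger g\ell=\tau(g)$ were used by Shlyakhtenko~\cite{Shl98}. The Lorentzian profile is the transition kernel of free Brownian motion~\cite{Bia98b}. It also describes eigenvector overlaps for a matrix perturbed by Gaussian noise~\cite{AB14}. Our grading by excitations is related to the quantum Efron--Stein decomposition used in~\cite{BST26}. What we add is that this profile constrains every covariant protocol, including those that select rare boxes.

\subsection{Outlook}

Theorem~\ref{thm:main} concerns one output and regular inputs. It does not cover isolated eigenvalues or the regime $n\gg\|\rho\|^{-2}$, and we have not tried to obtain a good rate of convergence. It would be interesting to find the analogous description for many outputs, and the width of the transitions in Theorem~\ref{thm:thresholds}.

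\subsection{Organization}

Section~\ref{sec:prelim} describes covariant protocols, and Section~\ref{sec:creation} establishes the relations for $J$. Section~\ref{sec:main} derives Theorems~\ref{thm:linear} and~\ref{thm:main} and Corollary~\ref{cor:nonlinear} from three propositions. These are proved in Sections~\ref{sec:rigidity} and~\ref{sec:resolvent}. Section~\ref{sec:thresholds} proves Theorem~\ref{thm:thresholds}.

\section{Preliminaries}\label{sec:prelim}

The eigenvalues of $\rho$ are $\alpha_1,\dots,\alpha_d$, and $\Tr_{<n}$ is the partial trace over the first $n-1$ qudits. The set $\cA_n(\rho)$ is convex, contains $\rho$ and $I/d$, and grows with $n$. We often use the following observation. If the ratio of two positive functions on the spectrum varies by a factor of at most $1+\varepsilon$, then the corresponding normalized states are within $\varepsilon$ of each other.

\subsection{Covariant protocols}

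Schur--Weyl duality gives $(\C^d)^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes S_\lambda$ and $\rn=\bigoplus_\lambda\rho_\lambda\otimes I$, where $\lambda$ ranges over partitions of $n$ with at most $d$ rows. Write $D_\lambda=\dim V_\lambda$ and $m_\lambda=\dim S_\lambda$, and let $\Pi_\lambda$ be the projector onto the summand. Probabilities and expectations over $\lambda$ refer to the distribution $m_\lambda\Tr\rho_\lambda$. We identify a function $a(\lambda)$ with the operator $\sum_\lambda a(\lambda)\Pi_\lambda$.

We recall the classification of covariant channels; see also~\cite{LFI24,LTHC26}. By Pieri's rule, $V_\lambda\otimes\overline{\C^d}$ is the multiplicity-free sum of the $V_\mu$ for which $\mu=\lambda-e_i$ is a nonincreasing integer vector. Each such $\mu$ gives an intertwining isometry $V_\lambda\to V_\mu\otimes\C^d$. Tracing out $V_\mu$ defines a channel $\Lambda_{\lambda\mu}$, which we call a \emph{move}. Its Choi operator is $D_\lambda/D_\mu$ times the projector onto the corresponding summand. By Schur's lemma, the covariant channels from $V_\lambda$ to $\C^d$ are the mixtures of moves. Hence $\cA_n(\rho)$ consists exactly of the states
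\[
\sum_\lambda m_\lambda\sum_\mu q(\mu|\lambda)\Lambda_{\lambda\mu}(\rho_\lambda),
\]
where each $q(\cdot|\lambda)$ is a probability vector. Since the projectors sum to the identity, we also have
\begin{equation}\label{eq:choi}
\sum_\mu\frac{D_\mu}{D_\lambda}\Lambda_{\lambda\mu}(X)=\Tr(X)\,I.
\end{equation}

Call a move \emph{ordinary} if $\mu$ is a partition. The only other possibility is $\mu=\lambda-e_d$ with $\lambda_d=0$, which we call \emph{exceptional}.

For an ordinary move, let $\Pi_{\lambda\mu}=\Pi_\lambda(\Pi_\mu\otimes I)$, with $\Pi_\mu$ acting on the first $n-1$ qudits. Its range consists of $m_\mu$ copies of $V_\lambda\subseteq V_\mu\otimes\C^d$, so
\begin{equation}\label{eq:box}
\Tr_{<n}[\Pi_{\lambda\mu}\rn]=m_\mu\Lambda_{\lambda\mu}(\rho_\lambda).
\end{equation}
On this range, the Jucys--Murphy element $J=\sum_{t<n}(t\ n)$ acts as the content $\ct(\lambda/\mu)$, the column index minus the row index of the removed box~\cite{OV96}. In particular $d+J\succeq I$. Frobenius reciprocity gives $m_\lambda\le nm_\mu$.

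If $\lambda_d=0$, let $\sigma_\lambda$ be the output of the exceptional move on $\rho_\lambda/\Tr\rho_\lambda$, and let $t_\lambda=D_{\lambda-e_d}/D_\lambda$. Otherwise set $\sigma_\lambda=0$ and $t_\lambda=0$. By~\eqref{eq:box}, every element of $\cA_n(\rho)$ has the form
\begin{equation}\label{eq:output}
\Tr_{<n}[W\rn]+\E[a(\lambda)\sigma_\lambda],\qquad
W=\sum_{\text{ordinary}}q(\mu|\lambda)\frac{m_\lambda}{m_\mu}\Pi_{\lambda\mu},
\end{equation}
where $a(\lambda)$ is the probability of the exceptional move. The operator $W$ commutes with $J$ and $\rn$. It satisfies $0\preceq W\preceq nI$ and $\Tr[W\rn]+\E a=1$.

For ordinary moves, the hook-content formula gives $D_\mu/D_\lambda=(m_\mu/m_\lambda)\cdot n/(d+\ct(\lambda/\mu))$. So \eqref{eq:choi} and~\eqref{eq:box} imply the sum rule
\begin{equation}\label{eq:sumrule}
\E[a(\lambda)t_\lambda\sigma_\lambda]=\E[a]\,I-\Tr_{<n}\Big[a\,\rn\frac n{d+J}\Big]\qquad\text{for every function }a.
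\end{equation}

\begin{fact}\label{fact:rows}
If $\rho$ is invertible and $n>\Tr\rho^{-1}$, then $\Pr[\lambda_d=0]\le\Tr\rho^{-2}/(n-\Tr\rho^{-1})^2$.
\end{fact}
\begin{proof}
The diagram $\lambda$ is distributed as the RSK shape of $n$ independent letters with law $(\alpha_i)$. Its number of rows is the length of the longest strictly decreasing subsequence (see~\cite{OW21}). Thus $\lambda_d>0$ exactly when $d,d-1,\dots,1$ occurs as a subsequence. The waiting time for this event is a sum of independent geometric variables with means $1/\alpha_i$. Apply Chebyshev's inequality.
\end{proof}

\section{The Jucys--Murphy Element and a Creation Operator}\label{sec:creation}

In Sections~\ref{sec:creation}--\ref{sec:resolvent} we assume $\|\rho\|\le B/\sqrt n$. Constants in $O(\cdot)$ depend only on $B$. A term $o(1)$ tends to zero with $n$ at a rate depending only on $B$ and on fixed parameters such as $\delta$. It is uniform in $d$, $\rho$ and the protocol.

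Permutations preserve $(\supp\rho)^{\otimes n}$. When evaluating the partial traces in~\eqref{eq:output} and~\eqref{eq:sumrule}, we may therefore restrict each qudit to $\supp\rho$, and we do so. For $w\in\C$ outside the spectrum of $A$, define
\begin{gather*}
Y=J/\sqrt n,\qquad A=\sqrt n\rho,\qquad \tau(g)=\Tr(\rho g),\qquad R_w=(w-A)^{-1},\\
s(w)=\tau(R_w^\dagger R_w),\qquad L_w=\rho R_w^\dagger R_w/s(w),\qquad H(w)=w+\tau(R_w).
\end{gather*}
Then $L_w$ is the normalized Lorentzian filter with pole $w/\sqrt n$, and its cost is $ns(w)$. Also,
\begin{equation}\label{eq:imH}
\Im H(w)=(1-s(w))\Im w.
\end{equation}

Give each qudit a reference system. Put $|r\rangle=\sum_i\sqrt{\alpha_i}\,|i,i\rangle$ and $\Phi=|r\rangle^{\otimes n}$. Permutations act only on the original qudits. Single-qudit operators such as $A$, $R_w$ and $g$ act on qudit $n$ unless they carry a subscript indicating another qudit.

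Let $P_t$ project the $t$th pair onto $|r\rangle$, let $Q_t=I-P_t$, and let $F_{st}$ swap qudits $s$ and $t$. Define
\[
N=\sum_{t<n}Q_t,\qquad \ell=\frac1{\sqrt n}\sum_{t<n}Q_tF_{tn}P_t.
\]
Let $\cH_j$ be the subspace on which $N\le j$. The operator $\ell$ raises $N$ by one, $\ell^\dagger$ vanishes on $\cH_0$, and $Y\cH_j\subseteq\cH_{j+1}$. Operators on qudit $n$ commute with $N$. Let $\Psym$ project onto the vectors invariant under permuting the $n$ pairs. From now on,
\[
k=4\lceil n^{1/4}\rceil.
\]

\begin{lemma}\label{lem:relations}
Uniformly over single-qudit operators $g$ with $\|g\|\le1$, the restrictions to $\cH_{k+1}$ of
\[
\text{(a) } Y-A-\ell-\ell^\dagger,\qquad\text{(b) }\ell^\dagger g\ell-\tau(g),\qquad\text{(c) }\Psym\,g\ell
\]
have norm $o(1)$. Moreover, $\Psym\,g\Phi=\tau(g)\Phi+o(1)$.
\end{lemma}
\begin{proof}
Decompose the space into sectors indexed by the set $S=\{t<n:Q_t=1\}$.

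(a) Since $P_tF_{tn}P_t=P_t\rho$, we have
\[
Y-A-\ell-\ell^\dagger=\frac1{\sqrt n}\Big(\sum_{t<n}Q_tF_{tn}Q_t-(N+1)\rho\Big).
\]
This preserves each sector and has norm at most $(2|S|+1)/\sqrt n$ there.

(b) We first note that, for $s\ne t$,
\begin{equation}\label{eq:teleport}
\|P_sg_sF_{st}P_t\|=\|\sqrt\rho\,g\sqrt\rho\|\le\|\rho\|.
\end{equation}
Indeed, listing pair $s$ before pair $t$, this operator sends $(x\otimes y)\otimes|r\rangle$ to $|r\rangle\otimes\big(x\otimes(\sqrt\rho\,g\sqrt\rho)^{\mathsf T}y\big)$.

Now expand $\ell^\dagger g\ell=\frac1n\sum_{s,t<n}P_sF_{sn}Q_s\,g\,Q_tF_{tn}P_t$. The terms with $s=t$ contribute
\[
\frac{n-1-N}n\big(\tau(g)-\rho g\rho\big),
\]
which is $\tau(g)+O(k/n)$ on $\cH_{k+1}$. For $s\neq t$, the summand equals $Q_t(P_sg_sF_{st}P_t)F_{sn}Q_s$. It has norm at most $\|\rho\|$ by~\eqref{eq:teleport}, and it replaces $s\in S$ by $t\notin S$. In the resulting block matrix on $\cH_{k+1}$, each row and each column has at most $(k+1)n$ nonzero blocks, each of norm at most $\|\rho\|/n$. The Schur test bounds its norm by $(k+1)\|\rho\|=o(1)$. In particular, $\ell$ has norm $1+o(1)$ on $\cH_{k+1}$.

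(c) The blocks of $P_ng\ell$ have norm at most $\|\rho\|/\sqrt n$, again by~\eqref{eq:teleport}. There are at most $n$ in each column and $k+2$ in each row. Hence $P_ng\ell$ has norm at most $\sqrt{k+2}\,\|\rho\|$ on $\cH_{k+1}$.

Next, $\Psym$ and $Q_n$ commute with $N+Q_n$, and $\Psym Q_n\Psym=\Psym(N+Q_n)/n$. So $\Psym Q_n$ has norm at most $\sqrt{(k+3)/n}$ on $\cH_{k+2}$. Writing $I=P_n+Q_n$ proves (c). It also proves the last assertion, because $P_ng\Phi=\tau(g)\Phi$.
\end{proof}

Expanding the product and using (a) and (b) gives the factorization
\begin{equation}\label{eq:factor}
H(w)-Y=(I-\ell^\dagger R_w)(w-A-\ell)+o(1)\quad\text{on }\cH_k,
\end{equation}
whenever $\|R_w\|$ is bounded by a fixed constant. Under the same assumption, (b) shows that
\begin{equation}\label{eq:contract}
R_w\ell\ \text{ and }\ R_w^\dagger\ell\ \text{ have norm at most }\sqrt{s(w)}+o(1)\text{ on }\cH_{k+1}.
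\end{equation}
Their adjoints map $\cH_{k+1}$ into $\cH_k$, so they obey the same bound there.

The next lemma turns an inequality on $\cH_k$ into a tail bound.

\begin{lemma}\label{lem:tail}
Let $T$ be Hermitian with $T\cH_j\subseteq\cH_{j+2}$ for all $j$. Suppose that $-M\le\ip\psi{T\psi}\le b$ for all unit $\psi\in\cH_k$. Then, for $b'>b$ and every unit $\xi\in\cH_{k/2}$,
\[
\|\one[T>b']\,\xi\|\le\Big(\frac{M+b}{M+b'}\Big)^{k/4}.
\]
\end{lemma}
\begin{proof}
The vector $(T+M)^{k/4}\xi$ is unchanged if $T$ is replaced by its compression to $\cH_k$. Its norm is therefore at most $(M+b)^{k/4}$. It is also at least $(M+b')^{k/4}\|\one[T>b']\xi\|$.
\end{proof}

The operator $Y$ has norm at most $B+2+o(1)$ on $\cH_k$. Taking $T=\pm Y$ gives
\begin{equation}\label{eq:Ytail}
\|\one[|Y|>B+3]\,\xi\|\le\exp(-\Omega(n^{1/4}))\qquad\text{for unit }\xi\in\cH_{k/2}.
\end{equation}

\section{Proofs of Main Results}\label{sec:main}

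We use three propositions. The first says that ordinary moves produce only Lorentzian filters.

\begin{proposition}\label{prop:ordinary}
Suppose that $\|R_w\|\le B$ whenever $s(w)\le1$. For every $W$ as in~\eqref{eq:output}, there is a mixture $L$ of states $L_w$ with $s(w)\le1$ such that
\[
\big\|\Tr_{<n}[W\rn]-\Tr[W\rn]\,L\big\|_1=o(1).
\]
\end{proposition}

Its proof is in Section~\ref{sec:rigidity}. The other two, proved in Section~\ref{sec:resolvent}, supply protocols for Lorentzian filters and identify the exceptional move.

\begin{proposition}\label{prop:achieve}
Fix $\delta>0$. If $s(w)\le1-\delta$, $\Im w\ge\delta$ and $|w|\le1/\delta$, then $L_w$ is within $o(1)$ of $\cA_n(\rho)$.
\end{proposition}

\begin{proposition}\label{prop:exceptional}
Fix $\delta>0$. Suppose that $\kappa\ge\delta/\sqrt n$ and $\Tr(\rho+\kappa)^{-1}=n$, with the trace taken over $\C^d$. Then, uniformly over functions $a$ with $|a|\le1$,
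\[
\Big\|\E[a(\lambda)\sigma_\lambda]-\E[a]\frac{(\rho+\kappa)^{-1}}n\Big\|_1=o(1).
\]
\end{proposition}

We also need to be able to lower the cost of a filter slightly.

\begin{lemma}\label{lem:pole}
For $\varepsilon\in(0,1/2)$ there is $\gamma=\gamma(\varepsilon,B)\in(0,\varepsilon)$ with the following property. If $(\rho,n)$ is $B$-regular and $s(w)\le1+\gamma$, then $L_w$ is within $O(\varepsilon)$ of some $L_{w'}$ with $s(w')\le1-\gamma$, $\Im w'\ge\gamma$ and $|w'|\le1/\gamma$.
\end{lemma}
\begin{proof}
Since $L_w=L_{\bar w}$, assume $\Im w\ge0$. Put $K=B/\varepsilon$. If $|w|>K$, take $w'=iK$. Both states are then within $O(\varepsilon)$ of $\rho$, and $s(w')\le1/4$.

Otherwise take $w'=w+i\varepsilon$. Every eigenvalue $x$ of $A$ satisfies $1/B\le|w-x|\le K+B$, so
\[
1+\frac{\varepsilon^2}{(K+B)^2}\le\frac{|w'-x|^2}{|w-x|^2}\le(1+B\varepsilon)^2.
\]
The upper bound controls the change in the state. The lower bound gives $s(w')\le1-\gamma$ when $\gamma$ is small enough.
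\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove both inclusions with error $O(\varepsilon)+o(1)$ for each fixed $\varepsilon\in(0,1/2)$. Let $\gamma$ be as in Lemma~\ref{lem:pole}.

\emph{Every filter can be prepared.} By convexity it is enough to treat one filter of cost at most $n$. For a Lorentzian filter, combine Lemma~\ref{lem:pole} with Proposition~\ref{prop:achieve}.

For an inverse filter, first increase $\kappa$ by $\varepsilon/\sqrt n$. By regularity, this moves the normalized state by $O(\varepsilon)$. If now $\kappa\sqrt n>B/\varepsilon$, the state is within $O(\varepsilon)$ of $I/d$. Otherwise, since $d\ge\sqrt n/B$, its cost is at least $\varepsilon n/(2B^2)$. Increase $\kappa$ further until the cost is an integer $n'\le n$. The filter decreases in the positive semidefinite order and loses less than $1$ in trace, so the state moves by $o(1)$.

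Now use $n'$ copies, and make the exceptional move whenever it is available. Proposition~\ref{prop:exceptional}, with $n'$ in place of $n$ and $a=1$, shows that the move is available with probability $1-o(1)$ and that the output is correct up to $o(1)$.

\emph{Nothing else can be prepared.} Put $\delta=\gamma/(4B)$. Suppose first that $\Tr(\rho+\delta/\sqrt n)^{-1}\ge n$. Then some $\kappa\ge\delta/\sqrt n$ has cost exactly $n$. Propositions~\ref{prop:ordinary} and~\ref{prop:exceptional} apply to the two terms of~\eqref{eq:output}, and place every output within $o(1)$ of $\cF_n(\rho)$.

Suppose instead that $\Tr(\rho+\delta/\sqrt n)^{-1}<n$. Regularity gives $\sqrt n\alpha_i\ge1/B-\delta\ge1/(2B)$ for all $i$. Hence
\[
\Tr\rho^{-1}\le(1+2B\delta)n,\qquad\Tr\rho^{-2}=O(n^{3/2}).
\]
Let $n'=\lceil(1+3B\delta)n\rceil$, which is at most $(1+\gamma)n$ for large $n$. We have $\cA_n(\rho)\subseteq\cA_{n'}(\rho)$. With $n'$ copies, the exceptional move is available with probability $o(1)$, by Fact~\ref{fact:rows}. Since $n'\le2n$, the hypotheses of Proposition~\ref{prop:ordinary} hold for $n'$, with $2B$ in place of $B$. Every output is therefore within $o(1)$ of a mixture of normalized Lorentzian filters of cost at most $(1+\gamma)n$. Lemma~\ref{lem:pole} completes the proof.
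\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Suppose that $\theta=\sqrt n\|\rho\|\le1/4$. If $w$ is at distance $\Delta$ from the spectrum of $A$, then $s(w)\ge(\Delta+\theta)^{-2}$. Thus $s(w)\le2$ implies $\Delta\ge1/3$. Also $d\ge\sqrt n/\theta$, so an inverse filter has cost at least $4n/(\theta+\kappa\sqrt n)$. Cost at most $2n$ then implies $\kappa\sqrt n\ge1$.

It follows that $(\rho,n)$ is $3$-regular. It also follows that every normalized filter of cost at most $n$ is within $C\theta$ of $\rho$ or of $I/d$, for an absolute constant $C$.

Choose $\theta_0\le1/4$ with $C\theta_0\le\varepsilon/2$. Let $n_0$ be given by Theorem~\ref{thm:main} for $B=3$ and error $\varepsilon/2$, and set $c_\varepsilon=\theta_0^2/n_0$. If $1\le n\le c_\varepsilon\|\rho\|^{-2}$, then $n'=n_0n$ satisfies $n'\ge n_0$ and $\sqrt{n'}\|\rho\|\le\theta_0$. Apply the above and Theorem~\ref{thm:main} to $\cA_{n'}(\rho)\supseteq\cA_n(\rho)$.
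\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonlinear}]
Since $f$ is not affine, there are $0<t_1<t_2<t_3$ with $t_1<1<t_3$ such that the points $(t_j,f(t_j))$ are not collinear. Choose positive weights $p_j$ with $\sum p_j=\sum p_jt_j=1$. Take $\rho$ with eigenvalues $(1+O(1/d))t_j/d$ of multiplicities $p_jd+O(1)$. The distance from $\rho_f$ to the segment between $\rho$ and $I/d$ converges to a positive constant. Theorem~\ref{thm:linear} gives the lower bound.

For the upper bound, $O(d^2/\delta^2)$ copies give an estimate $\hat\rho$ with expected trace-norm error at most $\delta$~\cite{OW16}. At the price of doubling the error, we may take $\hat\rho$ in the promised class. For each fixed polynomial $p$, telescoping gives $\|p(d\hat\rho)-p(d\rho)\|_1\le C_p\,d\|\hat\rho-\rho\|_1$ on this class. Approximate $f$ uniformly by a polynomial on $[1/C,C]$, and note that $\Tr f(d\rho)=\Theta(d)$. Preparing $\hat\rho_f$ then has error at most $\varepsilon$ for a small enough constant $\delta$.
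\end{proof}

\section{Rigidity of Approximate Eigenvectors}\label{sec:rigidity}

In this section we assume the hypothesis of Proposition~\ref{prop:ordinary}. The following lemma is the core of the lower bound.

\begin{lemma}\label{lem:rigid}
Fix $\delta\in(0,1/4)$, and let $n$ be sufficiently large in terms of $\delta$ and $B$. For every real $y$ there is $w=w(y)$ with $s(w)<1$ such that
\[
|\ip\psi{g\psi}-\Tr(gL_w)|=O(\delta^{1/10})
\]
for all $g$ with $\|g\|\le1$ and all unit vectors $\psi\in\cH_k$ with $\|(Y-y)\psi\|\le\delta$.
\end{lemma}
\begin{proof}
Clearing denominators in $H(w)=y+i\delta$ gives a monic polynomial whose roots have a sum with imaginary part $\delta$. So there is a solution $w$ with $\eta=\Im w>0$. Write $R=R_w$ and $s=s(w)$. By~\eqref{eq:imH},
\[
s=1-\delta/\eta<1,
\]
and hence $\|R\|\le B$. Since $s\le\min(1,\eta^{-2})$, we have $\eta=\delta+\eta s\le2$. Define
\[
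v=R\ell,\qquad u=R^\dagger\ell,\qquad\varphi=(w-A-\ell)\psi,\qquad\varphi'=(\bar w-A-\ell)\psi.
\]
Applying~\eqref{eq:factor} at $w$ and at $\bar w$ gives
\begin{equation}\label{eq:fixed}
\|\varphi-u^\dagger\varphi\|\le2\delta,\qquad\|\varphi'-v^\dagger\varphi'\|\le2\delta.
\end{equation}
We have $1-\sqrt s\ge\delta/(2\eta)$. By~\eqref{eq:contract}, for large $n$ the operators $u$, $v$ and their adjoints have norm at most $1-2\delta/(5\eta)$ on $\cH_{k+1}$. So~\eqref{eq:fixed} implies
\begin{equation}\label{eq:small}
\|\varphi\|,\ \|\varphi'\|\le5\eta.
\end{equation}
Finally, Lemma~\ref{lem:relations}(b) gives the following identities on $\cH_{k+1}$, each up to $o(1)$:
\begin{equation}\label{eq:sandwich}
v^\dagger gv=s\Tr(gL_w),\qquad u^\dagger gu=s\Tr(gL_w),\qquad u^\dagger gv=\tau(RgR).
\end{equation}

\paragraph{Case 1: $\eta\le\delta^{1/10}$.}
The vector $\psi-v\psi=R\varphi$ has norm at most $5B\eta$. By~\eqref{eq:sandwich},
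\[
\ip\psi{g\psi}=s\Tr(gL_w)+O(\delta^{1/10}).
\]
Taking $g=I$ shows that $s=1+O(\delta^{1/10})$, and the claim follows.

\paragraph{Case 2: $\eta>\delta^{1/10}$.}
Put $\psi_1=\varphi/(2i\eta)$ and $\psi_2=-\varphi'/(2i\eta)$. Then $\psi=\psi_1+\psi_2$, and both vectors have norm at most $5/2$. Since $\|u\varphi\|\le\|\varphi\|$, the bounds~\eqref{eq:fixed} and~\eqref{eq:small} give
\[
\|\varphi-u\varphi\|^2\le2\Re\ip{\varphi-u^\dagger\varphi}\varphi\le20\delta\eta.
\]
The same holds for $\varphi'$ and $v$. With $e=\sqrt{\delta/\eta}$, we obtain $\psi_1=u\psi_1+O(e)$ and $\psi_2=v\psi_2+O(e)$. As $s=1-e^2$, it follows from~\eqref{eq:sandwich} that
\begin{align}
\ip{\psi_j}{g\psi_j}&=\Tr(gL_w)\|\psi_j\|^2+O(e)\qquad(j=1,2),\label{eq:diag}\\
\ip{\psi_1}{g\psi_2}&=\tau(RgR)\ip{\psi_1}{\psi_2}+O(e).\label{eq:cross}
\end{align}

It remains to bound the cross term. We have $\Im R=-\eta R^\dagger R$ and $s\ge1/2$, so
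\[
\Re\big(1-\tau(R^2)\big)\ge\tau\big(R^\dagger R-\Re(R^2)\big)=2\tau\big((\Im R)^2\big)\ge2(\eta s)^2\ge\eta^2/2.
\]
Taking $g=I$ in~\eqref{eq:cross} therefore gives $|\ip{\psi_1}{\psi_2}|=O(e/\eta^2)=O(\delta^{1/4})$. Since $|\tau(RgR)|\le s\le1$, the cross term is $O(\delta^{1/4})$ for every $g$. Also $\|\psi_1\|^2+\|\psi_2\|^2=1+O(\delta^{1/4})$. Summing~\eqref{eq:diag} over $j$ proves the claim.
\end{proof}

A postselected state need not lie in $\cH_k$, so we cannot apply this lemma to it directly. We pass through an operator inequality.

\begin{proof}[Proof of Proposition~\ref{prop:ordinary}]
Fix $\delta$, and let $\varepsilon=O(\delta^{1/10})$ be the bound in Lemma~\ref{lem:rigid}. Partition $[-B-3,B+3]$ into $O(\delta^{-2})$ intervals $I_j$ of length at most $\delta^2$, and choose $y_j\in I_j$. Put
\[
L_j=L_{w(y_j)},\qquad X_j=W\,\one[Y\in I_j]\,\rn.
\]
The three factors commute, so $0\preceq X_j\preceq n\rn$. The remainder $W\rn-\sum_jX_j$ is positive semidefinite. Its trace is at most $n\|\one[|Y|>B+3]\Phi\|^2$, which is $o(1)$ by~\eqref{eq:Ytail}.

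For Hermitian $g$ with $\|g\|\le1$, define
\[
T_j=g-\Tr(gL_j)-2\delta^{-2}(Y-y_j)^2.
\]
Then $T_j\preceq2I$. Moreover, $\ip\psi{T_j\psi}\le\varepsilon$ for every unit $\psi\in\cH_k$. This follows from Lemma~\ref{lem:rigid} if $\|(Y-y_j)\psi\|\le\delta$, and otherwise the expectation is negative. These expectations are also at least $-O(\delta^{-2})$. Lemma~\ref{lem:tail} now gives
\[
\Tr\big[X_j\one[T_j>2\varepsilon]\big]\le n\|\one[T_j>2\varepsilon]\Phi\|^2=o(1).
\]
Hence $\Tr[X_jT_j]\le2\varepsilon\Tr X_j+o(1)$. On the support of $X_j$ we have $|Y-y_j|\le\delta^2$, so
\[
\Tr[X_jg]-\Tr(X_j)\Tr(gL_j)\le(2\varepsilon+2\delta^2)\Tr X_j+o(1).
\]
Sum over $j$ and take the supremum over $g$. Neither $X_j$ nor $L_j$ depends on $g$, and we obtain
\[
\Big\|\Tr_{<n}[W\rn]-\sum_j\Tr(X_j)L_j\Big\|_1\le O(\delta^{1/10})+o(1).
\]
Since $\sum_j\Tr X_j=\Tr[W\rn]-o(1)$ and $\delta$ is arbitrary, the proposition follows.
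\end{proof}

\section{The Conditional Resolvent}\label{sec:resolvent}

Both remaining propositions follow from one estimate. It shows in particular that the resolvent of $Y$ has nearly the same marginal after reweighting by any bounded function of $\lambda$.

\begin{lemma}\label{lem:resolvent}
Fix $\delta>0$. Suppose that $\|R_w\|\le1/\delta$ and $s(w)\le1-\delta$. Put $z=H(w)$, and suppose that $z-Y$ is invertible with $\|(z-Y)^{-1}\|\le\sqrt n$. Then, uniformly over functions $a$ with $|a|\le1$,
\[
\big\|\Tr_{<n}[a\,\rn(z-Y)^{-1}]-\E[a]\,\rho R_w\big\|_1=o(1).
\]
\end{lemma}
\begin{proof}
Write $R=R_w$ and $v=R\ell$, and set
\[
\xi=\sum_{j=0}^{k/2}v^jR\Phi\ \in\ \cH_{k/2}.
\]
By~\eqref{eq:contract} the terms decay geometrically, so $\|\xi\|$ is bounded in terms of $\delta$. Telescoping gives
\[
(w-A-\ell)\xi=\Phi-\ell v^{k/2}R\Phi=\Phi+o(1).
\]
Since $\ell^\dagger R\Phi=0$, the factorization~\eqref{eq:factor} yields $(z-Y)\xi=\Phi+o(1)$.

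Next we invert $z-Y$. The product in~\eqref{eq:factor} equals $(I-\ell^\dagger R)(w-A)(I-v)$, and each factor is bounded below on $\cH_{k+1}$. So there is $b=b(\delta)\in(0,1)$ such that $\|(z-Y)\psi\|\ge2b\|\psi\|$ on $\cH_k$ for large $n$.

Let $\chi=\one[|z-Y|<b]$. Its norm on $\cH_{k/2}$ is smaller than any inverse power of $n$. For $|z|\ge B+4$ this follows from~\eqref{eq:Ytail}. For $|z|<B+4$ it follows from Lemma~\ref{lem:tail} with $T=-|z-Y|^2$. Therefore
\[
(z-Y)^{-1}\Phi-\xi=(I-\chi)(z-Y)^{-1}\big(\Phi-(z-Y)\xi\big)+(z-Y)^{-1}\chi\Phi-\chi\xi=o(1).
\]

Now let $\|g\|\le1$. We have $g\xi=gR\Phi+gR\ell\xi'$ for a bounded vector $\xi'\in\cH_k$. By Lemma~\ref{lem:relations}, $\Psym\,g\xi=\tau(gR)\Phi+o(1)$. The operator $a$ commutes with all permutations, so $\bar a\Phi$ lies in the range of $\Psym$. As $a$, $Y$ and $\rn$ commute,
\[
\Tr[g\,a\,\rn(z-Y)^{-1}]=\ip{\bar a\Phi}{\Psym\,g(z-Y)^{-1}\Phi}=\E[a]\,\tau(gR)+o(1).
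\]
Take the supremum over $g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:achieve}]
Let $z=H(w)$. By~\eqref{eq:imH}, $\Im z\ge\delta^2$, so Lemma~\ref{lem:resolvent} applies. Put $p(y)=\Im z/|z-y|^2$. The protocol chooses among the ordinary moves with probabilities
\[
q(\mu|\lambda)=\frac1{Z_\lambda}\cdot\frac{m_\mu}{m_\lambda}\,p\Big(\frac{\ct(\lambda/\mu)}{\sqrt n}\Big),
\]
where $Z_\lambda$ is the normalizing constant. By~\eqref{eq:output}, its output is $\Tr_{<n}[Z_\lambda^{-1}\rn p(Y)]$.

Let $Z=s(w)\Im w$, which is bounded below in terms of $\delta$ and $B$. For real $a$ with $|a|\le1$, taking imaginary parts in Lemma~\ref{lem:resolvent} gives
\begin{equation}\label{eq:poisson}
\Tr_{<n}[a\,\rn p(Y)]=\E[a]\,ZL_w+o(1).
\end{equation}
The left side has trace $\E[aZ_\lambda]$. Choosing $a=\operatorname{sign}(Z_\lambda-Z)$ shows that $\E|Z_\lambda-Z|=o(1)$. Replacing $Z_\lambda^{-1}$ by $Z^{-1}$ changes the output by at most $\E|1-Z_\lambda/Z|=o(1)$ in trace norm. Now use~\eqref{eq:poisson} with $a=1$.
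\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exceptional}]
Take $w=-\kappa\sqrt n$, so that $\|R_w\|\le1/\delta$. Using $\sum_i(\alpha_i+\kappa)^{-1}=n$, we find
\[
s(w)=\frac1n\sum_i\frac{\alpha_i}{(\alpha_i+\kappa)^2}\le\frac B{B+\delta},\qquad
H(w)=-\kappa\sqrt n-\frac{d-\kappa n}{\sqrt n}=-\frac d{\sqrt n}.
\]
Thus $(H(w)-Y)^{-1}=-\sqrt n/(d+J)$, which has norm at most $\sqrt n$. Lemma~\ref{lem:resolvent}, applied with a smaller fixed $\delta$, gives
\[
\Tr_{<n}\Big[a\,\rn\frac n{d+J}\Big]=\E[a]\frac\rho{\rho+\kappa}+o(\sqrt n).
\]
Substitute this into the sum rule~\eqref{eq:sumrule} and divide by $\kappa n\ge\delta\sqrt n$. The result is
\[
\E\Big[a(\lambda)\frac{t_\lambda}{\kappa n}\sigma_\lambda\Big]=\E[a]\frac{(\rho+\kappa)^{-1}}n+o(1).
\]
Taking the trace with $a=\operatorname{sign}(t_\lambda-\kappa n)$ shows that $\E|t_\lambda/(\kappa n)-1|=o(1)$. We may therefore remove the factor $t_\lambda/(\kappa n)$, for every $a$.
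\end{proof}

\section{Sharp Thresholds}\label{sec:thresholds}

Fix an admissible sequence with law $\nu$, and let $n/d^2\to c\in(0,\infty)$. Note that $\int t\,d\nu=1$.

\subsection{The limiting filters}

Define the \emph{limiting filters}
\[
G_w(t)\propto\frac t{|t-w|^2}\quad(w\in(\C\cup\{\infty\})\setminus\supp\nu),\qquad
G^\kappa(t)\propto\frac1{t+\kappa}\quad(\kappa\in[0,\infty]),
\]
normalized to have $\nu$-integral one. The cost of each is the integral of the displayed unnormalized function. At infinity we set $G_\infty(t)=t$ and $G^\infty(t)=1$, with cost zero. A mixture is an integral against a probability measure on the parameters.

\begin{lemma}\label{lem:limit}
Let $f:(0,\infty)\to(0,\infty)$ be continuous. If $f/\int f\,d\nu$ agrees on $\supp\nu$ with a mixture of limiting filters of cost at most $c$, then $\err_n(\rho_d,f)\to0$. Otherwise $\liminf\err_n(\rho_d,f)>0$.
\end{lemma}
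\begin{proof}
Let $\nu_d$ be the empirical law of $d\rho_d$. The Lorentzian filter with pole $w/d$ has cost $d^2\int t|t-w|^{-2}d\nu_d$. If $w_d\to x\in\supp\nu$, this integral tends to infinity, by Fatou's lemma and admissibility. So for large $d$, the rescaled poles of cost at most $2n$ avoid a fixed neighborhood of $\supp\nu$. All eigenvalues are $\Theta(1/d)$. It follows that $(\rho_d,n)$ is $B$-regular for a fixed $B$, and Theorem~\ref{thm:main} applies.

The parameters now range over a compact set. On a small compact neighborhood of $\supp\nu$, the limiting filters are jointly continuous in $t$ and the parameter. The normalized filters and costs defined by $\nu_d$ converge uniformly to those defined by $\nu$.

Suppose the error tends to zero along a subsequence. Theorem~\ref{thm:main} gives mixtures of filters of cost at most $n$ that approximate $f/\int f\,d\nu$ in $L^1(\nu_d)$. Take a weak limit of the mixing measures. It is supported on filters of cost at most $c$, and the mixtures converge uniformly in $t$. The limiting mixture equals $f/\int f\,d\nu$ almost everywhere with respect to $\nu$, and so on all of $\supp\nu$.

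Conversely, a mixture of limiting filters of cost at most $c$ can be approximated uniformly on $\supp\nu$ by a finite one. Moving each $w$ slightly away from the real axis and slightly increasing each $\kappa$ makes all the costs less than $c$. For large $d$ the corresponding states lie in $\cF_n(\rho_d)$, and Theorem~\ref{thm:main} applies again.
\end{proof}

\subsection{Inversion}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}(a)]
The target is $G^0(t)=1/(c_{\mathrm{inv}}t)$, a limiting filter of cost $c_{\mathrm{inv}}$. This settles the case $c>c_{\mathrm{inv}}$.

Let $c<c_{\mathrm{inv}}$, and let $G$ be a limiting filter of cost $Z\le c$. We claim that $G(t)-G^0(t)$ has the sign of $t-t_0$ for some $t_0>0$. If $G=G_w$ with $w$ finite, then $w\ne0$ and
\[
\frac{G(t)}{G^0(t)}=\frac{c_{\mathrm{inv}}/Z}{|1-w/t|^2}.
\]
The function $x\mapsto|1-wx|^2$ is a convex quadratic with value $1<c_{\mathrm{inv}}/Z$ at $x=0$. It crosses the level $c_{\mathrm{inv}}/Z$ exactly once on $(0,\infty)$, which proves the claim in this case. For the other filters, $G/G^0$ is strictly increasing, and the claim follows because both functions have integral one.

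Since $\nu$ is not a point mass,
\[
\int t\,(G-G^0)\,d\nu=\int(t-t_0)(G-G^0)\,d\nu>0.
\]
The strict inequality $\int t\,G\,d\nu>\int t\,G^0d\nu$ persists under mixtures. So $G^0$ is not a mixture of filters of cost at most $c$, and Lemma~\ref{lem:limit} applies.
\end{proof}

\subsection{Squaring and other polynomials}

Assume that $\supp\nu=[t_-,t_+]$ with $t_-<t_+$. Let $d\hat\nu=t\,d\nu$, and put
\[
H_c(w)=w+\frac1c\int\frac{d\hat\nu(t)}{w-t},\qquad s_c(w)=\frac1c\int\frac{d\hat\nu(t)}{|w-t|^2}.
\]
We use the following theorem of Biane.

\begin{fact}[\cite{Bia97}]\label{fact:biane}
The function $H_c$ maps $\{\Im w>0,\ s_c(w)<1\}$ conformally onto the upper half-plane, and extends to a homeomorphism of the closures. Let $\zeta$ be its inverse. The free convolution $\beta$ of $\hat\nu$ with the centered semicircle law of variance $1/c$ has density $(c/\pi)\Im\zeta(y)$.
\end{fact}

The closure of the domain is $\{\Im w\ge0,\ s_c(w)\le1\}$. On the real line, $s_c$ is infinite on $[t_-,t_+]$ and decreases continuously to zero on each side. So $s_c>1$ exactly on an interval $(u_-,u_+)\supset[t_-,t_+]$. Consequently $\zeta$ avoids $[t_-,t_+]$, and the density of $\beta$ is positive exactly on $(y_-,y_+)$, where $y_\pm=H_c(u_\pm)$. Since $H_c'=1-s_c$ on $(-\infty,t_-)$,
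\begin{equation}\label{eq:edge}
y_-=\max_{u<t_-}\Big(u-\frac1c\int\frac{t\,d\nu(t)}{t-u}\Big).
\end{equation}

For smooth functions $h$ on $[t_-,t_+]$, define
\[
(\cK h)(t)=t\,h(t)+\frac1c\int\frac{h(t)-h(t')}{t-t'}\,d\hat\nu(t').
\]
The function $\cK^j1$ is a monic polynomial of degree $j$. So every real polynomial $p$ equals $q(\cK)1$ for a unique real polynomial $q$.

\begin{proposition}\label{prop:poly}
Let $f(t)=t\,p(t)$, where $p=q(\cK)1$ is a polynomial that is positive on $(0,\infty)$. Suppose that $c\ge c_{\mathrm{inv}}$. If $q\ge0$ on $[y_-,y_+]$, then $\err_n(\rho_d,f)\to0$. Otherwise $\liminf\err_n(\rho_d,f)>0$.
\end{proposition}
\begin{proof}
For $y\in[y_-,y_+]$, put $h_y(t)=c^{-1}|\zeta(y)-t|^{-2}$. Since $s_c(\zeta(y))=1$, we have $\int h_y\,d\hat\nu=1$, and $t\,h_y(t)$ is a limiting filter of cost $c$. Call these the \emph{boundary filters}.

\emph{Reduction to boundary filters.} Fix $t\in[t_-,t_+]$. The function $z\mapsto1/(\zeta(z)-t)$ maps the upper half-plane into the lower one, is continuous up to the real line, and is asymptotic to $1/z$. Stieltjes inversion gives
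\begin{equation}\label{eq:kernel}
\frac1{\zeta(z)-t}=\int\frac{h_y(t)}{z-y}\,d\beta(y),\qquad\int h_y(t)\,d\beta(y)=1.
\end{equation}
Taking imaginary parts shows that $G_w$ is a mixture of boundary filters whenever $\Im w>0$ and $s_c(w)<1$. The set of such mixtures is compact in the uniform norm, so it contains every $G_w$ of cost at most $c$. It also contains every $G^\kappa$, because $G^0=G_0$ and
\[
\frac1{t+\kappa}=\frac1\kappa\int_0^\kappa\frac{t\,du}{(t+u)^2},\qquad1=\int_0^\infty\frac{t\,du}{(t+u)^2},
\]
where each $G_{-u}$ has cost at most $c_{\mathrm{inv}}\le c$. By Lemma~\ref{lem:limit}, it remains to decide whether $p=\int h_y\,d\pi(y)$ on $[t_-,t_+]$ for some finite positive measure $\pi$ on $[y_-,y_+]$.

\emph{Existence and uniqueness of a signed representation.} For $r_w(t)=1/(w-t)$, direct substitution gives $\cK r_w=H_c(w)r_w-1$. Taking imaginary parts at $w=\zeta(y)$ yields
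\[
\cK h_y=y\,h_y
\]
for $y\in(y_-,y_+)$, and by continuity also at the endpoints. Applying $q(\cK)$ to the second identity in~\eqref{eq:kernel} gives $p=\int h_y\,q(y)\,d\beta(y)$.

Suppose that a finite signed measure $\pi$ on $[y_-,y_+]$ has $\int h_y\,d\pi(y)=0$ on $[t_-,t_+]$. Applying $\cK^j$ and integrating against $\hat\nu$ gives $\int y^j\,d\pi=0$ for every $j$, so $\pi=0$. Thus $q\,d\beta$ is the only signed measure that represents $p$. It is positive exactly when $q\ge0$ on $[y_-,y_+]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}(b)]
Since $u(t-u)\le t^2/4$, we have $c_{\mathrm{sq}}\ge4c_{\mathrm{inv}}$. The error is nonincreasing in $n$, so it suffices to consider $c\ge c_{\mathrm{inv}}$. For $f(t)=t^2$ we have $p=\cK1$, and hence $q(y)=y$. By Proposition~\ref{prop:poly}, the error tends to zero if $y_-\ge0$ and stays bounded away from zero if $y_-<0$. The expression maximized in~\eqref{eq:edge} is negative for $u\le0$. Therefore $y_->0$ when $c>c_{\mathrm{sq}}$, and $y_-<0$ when $c<c_{\mathrm{sq}}$.
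\end{proof}

Finally we verify~\eqref{eq:haar}. For the Marchenko--Pastur law with ratio $\gamma$, we have $\int t^{-1}d\nu=1/(1-\gamma)$, and $\hat\nu$ is the semicircle law with mean $1+\gamma$ and variance $\gamma$. Variances of semicircle laws add under free convolution, so $y_-=1+\gamma-2\sqrt{\gamma+1/c}$. This is nonnegative exactly when $c\ge4/(1-\gamma)^2$.

\end{document}
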